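# On the Worst-Case Optimal Parameters of Generalized Accelerated Overrelaxation Methods for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the projected Generalized Accelerated Overrelaxation method can be when its parameters must serve all real $H_+$-matrices obeying given bounds on the moduli of their entries. The usual majorizer analysis selects the Gauss-Seidel method, with convergence factor $\gamma$. We prove that the worst-case factor of the actual iteration is at least $\gamma/(1+\sqrt{1-\gamma^2})$, even with an arbitrary diagonal acceleration matrix. The square root is attained. For every fixed irreducible pattern of bounds, scaled close enough to singularity, an acceleration matrix with one nonzero entry gives a factor of at most $1-c\sqrt{1-\gamma}$, where $c>0$ depends on the pattern. This holds for all signs, right sides and starting vectors. For a scalar acceleration parameter, we find the exact optimum in order two, improve on Gauss-Seidel for all symmetric patterns in block two-cyclic form, and show that parameters with a convergent majorizer cannot give a factor below $\gamma^4$.

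**Keywords** linear complementarity problem · $H_+$-matrices · projected methods · generalized accelerated overrelaxation · optimal parameters · lower bounds

**AMS Classification** Primary 65F10

## 1 Introduction

Projected relaxation is a standard way of solving a large sparse Linear Complementarity Problem (LCP); see [1], [2] and the recent survey [3]. The Generalized Accelerated Overrelaxation (GAOR) method, which extends the AOR method of [4], has a scalar acceleration parameter $\alpha$ and a diagonal relaxation matrix $\Omega$. Its convergence for $H_+$-matrices was studied by Li and Dai [5], by Saberi Najafi and Edalatpanah [6], and by Hadjidimos and Tzoumas [7].

In [7] the error is bounded by a nonnegative "*majorizer*", built from the moduli of the entries. Theorem 4.4 of [7] minimizes a norm bound for this matrix and arrives at the Gauss-Seidel method. The authors call these parameters "best" rather than "optimal". Gauss-Seidel is also the "best" choice when $\alpha\Omega$ is replaced by an arbitrary diagonal matrix [8], and among the modulus-based AOR methods of [9].

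We ask how far "best" is from "optimal". We keep the information used in [7]: the parameters may depend on bounds for the moduli, but not on the signs, the right side or the starting vector. We judge them, however, by the worst-case factor $\sigma$ of the iteration itself. With $\gamma$ the Gauss-Seidel factor, the results are as follows.

a) For all diagonal acceleration and relaxation matrices, $1-\sigma\le\sqrt{2(1-\gamma)}$.

b) For every fixed irreducible pattern, scaled close enough to singularity, suitable diagonal parameters give $1-\sigma\ge c\sqrt{1-\gamma}$, with $c>0$ depending on the pattern. The gain over Gauss-Seidel is therefore unbounded. A scalar $\alpha$ suffices if the lower triangle of the pattern is confined to its last row.

c) For scalar $\alpha$, we have $\sigma\ge\gamma$ if $\alpha=1$, $\sigma\ge\gamma^2$ if $\alpha\le1$, and $\sigma\ge\gamma^4$ whenever the majorizer converges.

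d) Explicit scalar parameters beat Gauss-Seidel on every symmetric pattern in block two-cyclic form. In order two the optimum is found exactly.

Square-root acceleration is classical for linear systems with a suitably located spectrum [10], [11], including cross-shaped spectra [12]. Here the signs are arbitrary, the matrices need not be symmetrizable, and the projection is retained. Bounding a rate by conformal mapping is an idea from semi-iterative methods [13] and from the gain margin problem of control theory [14]. We also use Vesentini's theorem [15] and a convexity argument in the spirit of Kingman [16]. Our treatment of the projection follows the energy and multiplier techniques of absolute stability theory [17], [18].

The paper is organized as follows. Section 2 defines the method and its worst-case factor. Section 3 proves a) and c), and Section 4 proves b) and d). Section 5 gives numerical values, and Section 6 lists what remains open.

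## 2 Presentation of the Method and of Its Worst-Case Factor

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z^*\ge0$ with $r^*=Az^*+q\ge0$ and $(r^*)^Tz^*=0$. After scaling the rows we write $A=I-L_A-U_A$, with $L_A$ strictly lower and $U_A$ strictly upper triangular.

A "*pattern*" is a matrix $B=L+U\ge0$ with zero diagonal, split in the same way. For $\rho(B)<1$, put

$$\mathcal A(B)=\{A\in\mathbb R^{n\times n}:\ |I-A|\le B\}.$$

All these matrices are $H_+$-matrices, so $z^*$ exists and is unique [1]. We set $\gamma=\rho((I-L)^{-1}U)<1$ and assume $\gamma>0$.

Let $\Omega=\operatorname{diag}(\omega_i)$, with $\omega_i>0$, and $R=\operatorname{diag}(\alpha_i\omega_i)$, with $\alpha_i\in\mathbb R$. The iteration is

$$z^{(k+1)}=\Big(z^{(k)}-\Omega(Az^{(k)}+q)+RL_A(z^{(k+1)}-z^{(k)})\Big)_+.\tag{1}$$

For $R=\alpha\Omega$ this is scheme (9) of [7]. For general $R$ it is the matrix analogue studied in [8]. Its "*worst-case factor*" is

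$$\sigma=\sigma_B(R,\Omega)=\sup_{A\in\mathcal A(B),\ q,\ z^{(0)}}\ \limsup_{k\to\infty}\|z^{(k)}-z^*\|^{1/k}.$$

For $R=\alpha\Omega$, Theorem 3.1 of [7] gives $|z^{(k+1)}-z^*|\le G|z^{(k)}-z^*|$ throughout $\mathcal A(B)$, where

$$G=(I-|\alpha|\Omega L)^{-1}\big(|I-\Omega|+|1-\alpha|\Omega L+\Omega U\big).\tag{2}$$

In particular, $\sigma_B(I,I)\le\gamma$.

Let $\mathcal L_A$ be the iteration matrix of (1) without the projection. Its eigenvalues are the roots of

$$\det\big(D(\lambda)-C(\lambda)L_A-U_A\big)=0,\tag{3}$$

where $D(\lambda)=I+(\lambda-1)\Omega^{-1}$ and $C(\lambda)=I+(\lambda-1)\operatorname{diag}(\alpha_i)$.

**Lemma 2.1** If $\sigma<1$, then $\rho(\mathcal L_A)\le\sigma$ for all $A\in\mathcal A(B)$. In particular, $|1-\omega_i|\le\sigma$ for all $i$.

*Proof* Let $\mathbf 1$ be the vector of ones and take $q=-A\mathbf 1$, so that $z^*=\mathbf 1$. If $A=I$ and $\omega_i\ge2$, the $i$th component started at $0$ alternates between $0$ and $\omega_i$. Hence all $\omega_i<2$, and $\rho(\mathcal L_I)<1$.

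Whenever $\rho(\mathcal L_A)<1$, the projection is never active for starting vectors near $z^*$, so $\rho(\mathcal L_A)\le\sigma$. Thus the continuous function $\rho(\mathcal L_A)$ omits $]\sigma,1[$ on the connected set $\mathcal A(B)$, and it is at most $\sigma$ at $A=I$. □

## 3 Main Theory: Lower Bounds

**Theorem 3.1** For every $B$, $R$ and $\Omega$ as above,

$$\sigma\ \ge\ \frac{\gamma}{1+\sqrt{1-\gamma^2}}\ \ge\ 1-\sqrt{2(1-\gamma)}.\tag{4}$$

*Proof* We may assume $\sigma<1$. The function $N(\lambda)=(D(\lambda)-C(\lambda)L)^{-1}U$ is holomorphic for $|\lambda|>\sigma$ and vanishes at infinity. Also, $\gamma$ is an eigenvalue of $N(1)$.

Suppose $N(\lambda)$ had a real eigenvalue $\nu$ with $|\nu|\ge1$. Then $\lambda$ would satisfy (3) for $A=I-L-U/\nu$, contrary to Lemma 2.1. So its spectrum avoids the rays $]-\infty,-1]$ and $[1,\infty[$. The function $\varphi(\nu)=\nu/(1+\sqrt{1-\nu^2})$ maps the complement of these rays holomorphically into the unit disc.

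Fix $s\in\,]\sigma,1[$. Then $T(\zeta)=\varphi(N(s/\zeta))$ is holomorphic in the unit disc, with $T(0)=0$ and $\rho(T(\zeta))<1$. The spectral radius of a holomorphic matrix function is subharmonic [15]. The maximum principle, applied to $T(\zeta)/\zeta$, therefore gives $\rho(T(\zeta))\le|\zeta|$. At $\zeta=s$ we obtain $\varphi(\gamma)\le s$, and we let $s\downarrow\sigma$.

The second inequality follows from $1-\gamma=(1-\varphi(\gamma))^2/(1+\varphi(\gamma)^2)$. □

**Remark 3.1** Suppose that $\rho(\mathcal L_A)\le\sigma<1$ for all *complex* $A$ with $|I-A|\le B$. The same proof, with $\varphi(\nu)=\nu$, gives $\sigma\ge\gamma$. So any improvement on Gauss-Seidel must use the fact that the entries are real, which a majorizer does not do.

**Theorem 3.2** Let $R=\alpha\Omega$.

i) If $\alpha=1$, then $\sigma\ge\gamma$. In particular, $\sigma_B(I,I)=\gamma$.

ii) If $\alpha\le1$, then $\sigma\ge\gamma/(2-\gamma)\ge\gamma^2$.

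iii) If $\rho(G)<1$, then $\sigma\ge\gamma^4$.

*Proof* We may assume $\sigma<\gamma$. Recall that a regular splitting of a $Z$-matrix converges if and only if the matrix is a nonsingular $M$-matrix [11]. Hence, for $t>0$, $\rho(L+U/t)<1$ if and only if $t>\gamma$. By continuity, $\rho(L+U/\gamma)=1$.

Choose an irreducible principal submatrix $(m_{ij})$ of $L+U/\gamma$ with spectral radius $1$. Let $u,v$ be its right and left Perron vectors, with $v^Tu=1$. The numbers $\pi_{ij}=v_im_{ij}u_j$ have both row and column sums $\pi_i=u_iv_i$.

Let $f_{ij}>0$, and let $x$ be the Perron vector of $(m_{ij}f_{ij})$. For every $i$, the Perron root of this matrix equals

$$\sum_j\frac{\pi_{ij}}{\pi_i}f_{ij}\frac{x_j/u_j}{x_i/u_i}.$$

Take logarithms, apply Jensen's inequality and average with the weights $\pi_i$. The terms in $x$ cancel, and

$$\rho\big((m_{ij}f_{ij})\big)\ge\prod_{i,j}f_{ij}^{\pi_{ij}}.\tag{5}$$

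Put

$$\ell=\sum_{i>j}\pi_{ij}\in\,]0,1[,\qquad w=\sum_i\frac{\pi_i}{\omega_i},\qquad c(\lambda)=1+\alpha(\lambda-1),\qquad d(\lambda)=1+w(\lambda-1).$$

Let $\lambda$ be real with $|\lambda|>\sigma$. By Lemma 2.1, all diagonal entries of $D(\lambda)$ have the sign of $\lambda$. The number $\varrho=\rho\big(|D(\lambda)|^{-1}(|c(\lambda)|L+U)\big)$ is less than $1$. Otherwise (3) would hold for $L_A=\pm L/\varrho$ and $U_A=\pm U/\varrho$, with suitable signs. Now (5) and the inequality of arithmetic and geometric means yield

$$|c(\lambda)|^\ell\gamma^{1-\ell}<|d(\lambda)|\qquad(\lambda\in\mathbb R,\ |\lambda|>\sigma),\tag{6}$$

the case $c(\lambda)=0$ being trivial.

*Parts i) and ii).* We first show that $w>\alpha$. This is clear for $\alpha\le0$. For $0<\alpha\le1$ it follows from (6) at $\lambda=1-(1+\gamma)/\alpha\le-\gamma$, where $c(\lambda)=-\gamma$.

At $\lambda=1-(1-\gamma)/w$ we then have $c(\lambda)>\gamma=d(\lambda)$, so the inequality in (6) fails. Therefore

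$$1-\sigma\le(1-\gamma)/w.$$

For $\alpha=1$ this contradicts $\sigma<\gamma$, which proves i). In general $w\ge1/(1+\sigma)$ by Lemma 2.1, and ii) follows.

*Part iii).* By ii) we may take $\alpha>1$. Put $\kappa=2\alpha-1$ and suppose that $\sigma<\gamma^4$. Since $\rho(G)<1$, the matrix $I-|I-\Omega|-\Omega(\kappa L+U)$ is a nonsingular $M$-matrix. As $I-|I-\Omega|\le\Omega$, we get $\rho(\kappa L+U)<1$. By (5), $\kappa^\ell\gamma^{1-\ell}<1$.

Inequality (6) at $\lambda=-\gamma$ gives $w>1$. For $\lambda\in\{\gamma^2,\gamma^4\}$ we thus have $0<d(\lambda)<\lambda$, and so

$$\big(|c(\lambda)|/\lambda\big)^\ell<(\lambda/\gamma)^{1-\ell}\le\gamma^{1-\ell}<\kappa^{-\ell}.$$

Because $c(\lambda)/\lambda=1-(\alpha-1)(\lambda^{-1}-1)$, this means that

$$\frac2\kappa<\frac1\lambda-1<\frac2\kappa\cdot\frac{\alpha}{\alpha-1}.$$

The two values of $\lambda^{-1}-1$ have ratio $1+\gamma^{-2}>2$. Hence $\alpha<2$ and $\kappa<3$, so $\gamma^2<3/5$ and $\gamma^3<1/2$. Theorem 3.1 now gives $\sigma\ge\gamma/2>\gamma^4$, a contradiction. □

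**Remark 3.2** Part iii) covers the regions of Theorems 4.1 and 4.2 of [7], applied to $I-B$, and every enlargement of them based on $\rho(G)<1$.

## 4 Determination of Faster Parameters

### 4.1 A Stability Lemma

To attain the order in (4), we apply damped Jacobi steps to the first $n-1$ unknowns and accelerate only the last one. A hat denotes the first $n-1$ components of a vector, or the leading block of a matrix. Write

$$z=\begin{bmatrix}x\\y\end{bmatrix},\qquad A=I-S=\begin{bmatrix}\hat A&-b\\-a^T&1\end{bmatrix},\qquad r^k=Az^k+q.$$

Let $\Pi$ project each component onto a prescribed nonempty closed interval, which may be unbounded or a single point. We consider

$$x^{k+1}=\Pi\Big(x^k-\frac{\hat r^k}{w_0}\Big),\qquad y^{k+1}=\Pi\Big(y^k-\frac{r_n^k-\alpha a^T(x^{k+1}-x^k)}{w}\Big).\tag{7}$$

**Lemma 4.1** Let $P$ be an irreducible stochastic matrix with zero diagonal, stationary distribution $\pi$, and positive entries at least $p$. There is $\alpha_0=\alpha_0(n,p)>0$ with the following property. Suppose that $|S|\le P$, $\|a\|_1<1$, $w_0\in[2,3]$, $w>0$, $\alpha\ge\alpha_0$ and

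$$\alpha-w<T:=w_0(1-\pi_n)/\pi_n.$$

Then every sequence (7) is bounded, and $z^{k+1}-z^k\to0$.

*Proof* Discarding one step, we assume that $z^0=\Pi z^0$. Norms are maximum norms. The positive constants $c,C,C_1$ depend only on $n$ and $p$. Constants $K$ may depend on everything except the summation limit $N$. Irreducibility gives $\pi_i\ge c$ and $\|\hat A^{-1}\|\le\|(I-\hat P)^{-1}\|\le C$. Put

$$V^k=z^{k+1}-z^k,\qquad v^k=V_n^k,\qquad Z^k=V^{k+1}-V^k,$$

$$Q(V)=\sum_i\pi_iV_i(AV)_i,\qquad \eta=1-a^T\hat A^{-1}b,\qquad T_A=w_0a^T\hat A^{-2}b.$$

*Step 1: the form $Q$.* For all $V$ and all $j$,

$$\sum_i\pi_i(AV)_i^2\le2Q(V),\qquad \|V\|\le|V_j|+CQ(V)^{1/2},\qquad (|\eta|+|T_A-T|)\|V\|^2\le CQ(V).\tag{8}$$

The first inequality is equivalent to $\sum\pi_i(SV)_i^2\le\sum\pi_iV_i^2$, which follows from Jensen's inequality. For the others, let $\epsilon_i=\pm1$ be the sign of $V_i$. Then

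$$Q(V)=\sum_{i,j}\pi_i\Big[\tfrac12p_{ij}(|V_i|-|V_j|)^2+(p_{ij}-\epsilon_i\epsilon_js_{ij})|V_i||V_j|\Big].$$

All terms are nonnegative, so irreducibility gives the second inequality.

If some $|V_j|<\|V\|/2$, then $\|V\|^2\le CQ(V)$, and the third inequality follows because $\eta,T_A,T$ are bounded. Otherwise

$$Q(V)\ge c\|V\|^2\max_{i,j}|p_{ij}-\epsilon_i\epsilon_js_{ij}|.$$

The functions $\eta$ and $T_A$ are $C$-Lipschitz on the convex set $|S|\le P$, and they are invariant under $s_{ij}\mapsto\epsilon_i\epsilon_js_{ij}$. At $S=P$ they equal $0$ and $T$, because there $\hat A^{-1}b=\mathbf 1$ and $a^T\hat A^{-1}=\hat\pi^T/\pi_n$. This proves (8).

*Step 2: dissipation.* A projection onto an interval is nondecreasing and $1$-Lipschitz. Hence $\|\hat V^{k+1}\|\le\|V^k\|$. Moreover, for $i<n$ and $g_i=(AV^k)_i$,

$$0\ge V_i^{k+1}(g_i+w_0Z_i^k)=V_i^kg_i+Z_i^kg_i+\frac{w_0}2\Big[(Z_i^k)^2+(V_i^{k+1})^2-(V_i^k)^2\Big].$$

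Use $w_0\ge2$ and $Zg+Z^2\ge Z^2/4-g^2/3$. Multiply by $\pi_i$, sum over $i<n$, and apply the first inequality of (8). This gives

$$\pi_nv^k(AV^k)_n\ge\tfrac13Q(V^k)+\sum_{i<n}\pi_i\Big[\tfrac14(Z_i^k)^2+\tfrac{w_0}2\big((V_i^{k+1})^2-(V_i^k)^2\big)\Big].$$

Consequently,

$$\sum_{k=0}^Nv^k(AV^k)_n\ge c\mathcal D_N-K,\qquad \mathcal D_N:=\sum_{k=0}^N\big(Q(V^k)+\|\hat Z^k\|^2\big)+\|\hat V^{N+1}\|^2.\tag{9}$$

Since $Z_n^k=(AV^{k+1})_n-(AV^k)_n+a^T\hat Z^k$, we also have $\sum_{k<N}(Z_n^k)^2\le C\mathcal D_N$.

*Step 3: a potential for the last unknown.* As $\rho(\hat P)<1$, the equation $x=\Pi(\hat Sx+h)$ has a unique solution $X(h)$, and

$$|X(h)-X(h')|\le(I-\hat P)^{-1}|h-h'|.$$

So $x_*(y)=X(by-\hat q)$ is $1$-Lipschitz. Choose $\Phi$ with

$$\Phi'(y)=y-a^Tx_*(y)+q_n.$$

The difference quotients of $\Phi'$ lie in $[1-\|a\|_1,\,2]$. Hence $\Phi(y)\to+\infty$ as $|y|\to\infty$.

Comparing the variational inequalities that define the projections, we find

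$$x^{k+1}=X\big(by^k-\hat q-(w_0I-\hat A)\hat V^k\big).$$

Thus, for some $C_1\ge1$,

$$\|x^{k+1}-x_*(y)\|\le C_1\|V^k\|\quad\text{for all }y\text{ between }y^k\text{ and }y^{k+1}.\tag{10}$$

With $\beta^T=w_0^2a^T\hat A^{-2}$, define

$$E_k=r_n^kv^k-\big(\Phi(y^{k+1})-\Phi(y^k)\big)-T(v^k)^2+v^k\beta^T\hat Z^k.$$

By (10) and $\|\hat Z^k\|\le2\|V^k\|$, we always have $|E_k|\le C\|V^k\|^2$. We claim that

$$\sum_{k=0}^N|E_k|\le C\mathcal D_N+K.\tag{11}$$

Fix $m=\lceil2C_1\rceil$. The indices $k<m$ contribute $K$. For $N-m<k\le N$ we have $\|\hat V^k\|\le\|\hat V^{N+1}\|+\sum_{j=k}^N\|\hat Z^j\|$, so (8) gives $\|V^k\|^2\le C\mathcal D_N$. For $m\le k\le N-m$ we distinguish two cases.

*Case 1: every component of $x^{k+1}$ is farther than $C_1\|V^k\|$ from the endpoints of its interval.* Then $x^{k+1}$, $x^{k+2}$ and the points $x_*(y)$ in (10) are interior. Hence

$$x_*(y)=\hat A^{-1}(by-\hat q),\qquad \hat r^k=-w_0\hat V^k,\qquad \hat A\hat V^k-bv^k=-w_0\hat Z^k.$$

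It follows that

$$r_n^k=\Phi'(y^k)+w_0a^T\hat A^{-1}\hat V^k=\Phi'(y^k)+T_Av^k-\beta^T\hat Z^k.$$

Between $y^k$ and $y^{k+1}$ the slope of $\Phi'$ is $\eta$. So $E_k=(T_A-T-\eta/2)(v^k)^2$, and $|E_k|\le CQ(V^k)$ by (8).

*Case 2: some $x_i^{k+1}$ is within $C_1\|V^k\|$ of an endpoint.* Put $\zeta_k=\sum_{|j-k|\le m}\|\hat Z^j\|$. The two numbers $x_i^{k+1\pm m}$ lie in the interval, and they differ from $x_i^{k+1}\pm mV_i^k$ by at most $m\zeta_k$. Therefore

$$m|V_i^k|\le C_1\|V^k\|+m\zeta_k.$$

By (8) and the choice of $m$, $\|V^k\|\le2\zeta_k+CQ(V^k)^{1/2}$. Hence $|E_k|\le C(\zeta_k^2+Q(V^k))$.

Summing over both cases proves (11).

*Step 4: the terms in $\beta$.* Put $\beta_0=\beta^T\hat A^{-1}b$ and $h^k=\beta^T\hat A^{-1}\widehat{AV^k}$. Then $(h^k)^2\le CQ(V^k)$ and $\beta^T\hat Z^k=\beta_0Z_n^k+h^{k+1}-h^k$. Summation by parts gives

$$\sum_{k<N}v^k\beta^T\hat Z^k=\frac{\beta_0}2\Big[(v^N)^2-(v^0)^2-\sum_{k<N}(Z_n^k)^2\Big]+v^Nh^N-v^0h^0-\sum_{k<N}Z_n^kh^{k+1}.$$

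The modulus of this sum is at most $C\mathcal D_N+K$, and so is that of the term $k=N$. Together with (11), we obtain

$$\sum_{k=0}^Nr_n^kv^k\ge\Phi(y^{N+1})+T\sum_{k=0}^N(v^k)^2-C\mathcal D_N-K.\tag{12}$$

*Step 5: conclusion.* Since $y^k=\Pi y^k$, the second equation in (7) gives $w(v^k)^2+v^k(r_n^k-\alpha a^T\hat V^k)\le0$. As $a^T\hat V^k=v^k-(AV^k)_n$, this reads

$$\alpha v^k(AV^k)_n+r_n^kv^k\le(\alpha-w)(v^k)^2.$$

Summing, and using (9) and (12), we get

$$(c\alpha-C)\mathcal D_N+\Phi(y^{N+1})+(T-\alpha+w)\sum_{k=0}^N(v^k)^2\le K.$$

Take $\alpha_0=2C/c$. Then $y^k$ is bounded, $v^k\to0$ and $Q(V^k)\to0$. By (8), $V^k\to0$, and by (10), $x^k$ is bounded. □

### 4.2 Irreducible Patterns

**Theorem 4.1** Let $B_0$ be an irreducible pattern with $\rho(B_0)=1$. There are $c_0>0$ and $\mu_0\in\,]0,1[$, depending on $B_0$, with the following property. For $B=\mu B_0$ with $\mu\in\,]\mu_0,1[$, there are parameters

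$$\Omega=\operatorname{diag}\big(\tfrac12,\dots,\tfrac12,\tfrac1w\big),\qquad R=\operatorname{diag}\big(0,\dots,0,\tfrac\alpha w\big)$$

such that

$$\sigma_B(R,\Omega)\le1-c_0\sqrt{1-\gamma}.$$

If the strictly lower part of $B_0$ vanishes outside its last row, the same bound holds with $R=\alpha\Omega$.

*Proof* The iteration commutes with positive diagonal scalings, so we may take $B_0$ stochastic. Let $a_B^T$ and $b_B$ be the off-diagonal parts of the last row and column of $B$. For $(\lambda,\mu)$ near $(1,1)$, the function

$$H(\lambda)=a_B^T\big((2\lambda-1)I-\hat B\big)^{-1}b_B$$

is positive and analytic in both variables.

Divide the first $n-1$ rows of $B$ by $2\lambda-1$, and the last row by $H(\lambda)$. The resulting matrix fixes the positive vector $\big(((2\lambda-1)I-\hat B)^{-1}b_B,\ 1\big)$. It is therefore diagonally similar to a stochastic matrix $P_\lambda$. This matrix has the same zero entries as $B_0$ and tends to $B_0$ as $(\lambda,\mu)\to(1,1)$.

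So one value of $\alpha_0$ serves in Lemma 4.1 for all $\lambda,\mu\le1$ near $1$, with $P=P_\lambda$ and $w_0=2\lambda/(2\lambda-1)\in[2,3]$. The formula $T=w_0a^T\hat A^{-2}b$, valid at $S=P_\lambda$, gives

$$T=-\lambda H'(\lambda)/H(\lambda).$$

*Choice of parameters.* Fix $\alpha\ge\alpha_0$, independent of $\mu$, with $\alpha\ge1+|H'(1)/H(1)|$ for all $\mu$ near $1$. Set

$$\delta=\sqrt{1-\mu},\qquad w=\alpha+H'(1)/H(1)+\delta.$$

Put $c=1+\alpha(\lambda-1)$, $d=1+w(\lambda-1)$ and $f=\log(cH/d)$. Then $f(1)\le\log\mu\le-\delta^2$ and $f'(1)=-\delta$. On a fixed neighbourhood of $1$ we have $|f''|\le M$, with $M\ge1$ independent of $\mu$. Hence, for $\mu$ close enough to $1$,

$$-\tfrac32\delta\le f'(\lambda)<0\quad\text{and}\quad f(\lambda)<0\qquad\text{for }\ \lambda_0:=1-\frac{\delta}{2M}\le\lambda\le1.\tag{13}$$

*Global convergence.* Let $A\in\mathcal A(B)$. By (13) at $\lambda=1$, Lemma 4.1 applies to (1), after the diagonal scaling that produces $P_1$. The iterates are bounded, and every accumulation point satisfies $z=(z-\Omega(Az+q))_+$. Thus $z^{(k)}\to z^*$.

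*The rate.* For large $k$, the projection is inactive where $z_i^*>0$, and $z_i^{(k)}=0$ where $r_i^*>0$. So the errors $e^k=z^{(k)}-z^*$ eventually obey (7) with $q=0$ and with intervals $\mathbb R$, $\{0\}$ or $[0,\infty[$.

These intervals are cones. Hence $e^k/\lambda^k$ also obeys a scheme (7), as one sees by dividing the variational inequalities by $\lambda^k(2\lambda-1)$ and $\lambda^kd$. In that scheme, the first $n-1$ rows of $S$ are divided by $2\lambda-1$, the last row is multiplied by $c/d$, and the parameters are

$$w_0=\frac{2\lambda}{2\lambda-1},\qquad \tilde w=\frac{w\lambda}{d},\qquad \tilde\alpha=\frac{\alpha\lambda}{c}\ge\alpha.$$

Take $\lambda=\lambda_0$. After diagonal scaling, the new $|S|$ is at most $P_\lambda$, and its last row sum is at most $e^{f(\lambda)}<1$. Moreover,

$$\tilde\alpha-\tilde w-T=\lambda f'(\lambda)<0.$$

By Lemma 4.1, $e^k/\lambda_0^k$ is bounded. So $\sigma\le\lambda_0$.

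Finally, the Gauss-Seidel matrix of $B_0$ is stochastic, and that of $B$ is entrywise at least $\mu^n$ times as large. Thus $\gamma\ge\mu^n$ and $\delta^2\ge(1-\gamma)/n$, which proves the bound. The last assertion holds because $\alpha_1,\dots,\alpha_{n-1}$ then do not occur in (1). □

**Remark 4.1** The constant $c_0$ must depend on the pattern. Let the only nonzero entries of $B$ be $b_{n1}$ and $b_{i,i+1}$, $i=1(1)n-1$. Their product is $\gamma^{n-1}$. If $\sigma<1$, then by (3) the function $\gamma^{n-1}C_{nn}(\lambda)/\det D(\lambda)$ omits both real rays for $|\lambda|>\sigma$. It vanishes to order at least $n-1$ at infinity. The Schwarz lemma gives $\varphi(\gamma^{n-1})\le\sigma^{n-1}$. Consequently,

$$\limsup_{\gamma\to1}\frac{1-\sigma}{\sqrt{1-\gamma}}\le\sqrt{\frac2{n-1}}.$$

### 4.3 Scalar Parameters for Two-Cyclic Patterns

We now give explicit parameters $\Omega=\omega I$ and $R=\alpha\Omega$, valid for every $\gamma$. For $e^+,e\in\mathbb R^n$, put

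$$g(e^+,e)=(e^+-e)/\omega+Ae-\alpha L_A(e^+-e).$$

**Lemma 4.2** Let $\lambda\in\,]0,1[$, $p_i>0$ and $\vartheta_i\in[0,1]$. Suppose that a positive definite quadratic form $W$ satisfies

$$W(e^+)-\lambda^2W(e)\le\sum_ip_i(e_i^+-\lambda\vartheta_ie_i)\,g_i(e^+,e)$$

for all $e^+,e$. Then $\|z^{(k)}-z^*\|=O(\lambda^k)$ for all $q$ and $z^{(0)}$.

*Proof* For $k\ge1$, (1) gives $g(e^{k+1},e^k)=h-r^*$, with $h\ge0$ and $h_iz_i^{(k+1)}=0$. Since $z^{(k)},z^*\ge0$ and $r_i^*z_i^*=0$,

$$(e_i^{k+1}-\lambda\vartheta_ie_i^k)(h_i-r_i^*)\le-r_i^*z_i^{(k+1)}+\lambda r_i^*z_i^{(k)}.$$

So $W(e^k)+\sum_ip_ir_i^*z_i^{(k)}$ contracts by the factor $\lambda$ at each step, and $e^k\to0$. Eventually $z_i^{(k)}=0$ wherever $r_i^*>0$. From then on, $W(e^{k+1})\le\lambda^2W(e^k)$. □

For $0<\theta\le\sqrt2-1$, define

$$\Gamma_\theta(s)=\frac{s(1+\theta^2-2\theta s)}{(1-\theta s)^2}=s+\frac{\theta^2s(1-s^2)}{(1-\theta s)^2}.$$

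Its derivative is $[(1+\theta^2)(1+\theta s)-4\theta s]/(1-\theta s)^3$, which is positive on $[0,1[$. So $\Gamma_\theta(s)=\gamma$ has exactly one root $\sigma_\theta$ in $]0,1[$, and $\sigma_\theta<\gamma$. We choose

$$\omega=1-\theta\sigma_\theta,\qquad \alpha=\frac{1+\theta^2}{1+\theta^2-2\theta\sigma_\theta}.\tag{14}$$

Consider a symmetric pattern in block two-cyclic form, and a matrix of its class:

$$B=\begin{bmatrix}0&J\\J^T&0\end{bmatrix},\qquad A=\begin{bmatrix}I&-F\\-E&I\end{bmatrix},\qquad \mu=\|J\|_2=\sqrt\gamma.\tag{15}$$

Let $\lambda=\xi\sigma_\theta<1$, with $\xi\ge1$. The numbers $c=1+\alpha(\lambda-1)$ and $d=1+(\lambda-1)/\omega$ are positive. Substitute $e=(x,\sqrt c\,y)$ and $e^+=\lambda(X,\sqrt c\,Y)$, and put

$$s=\frac{X+x}2,\qquad \delta=\frac{X-x}2,\qquad t=\frac{Y+y}2,\qquad \varepsilon=\frac{Y-y}2.$$

The two blocks of $g$ become $d\,g_1$ and $d\sqrt c\,g_2$, where

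$$g_1=s+\tau\delta-u(t-\varepsilon),\qquad g_2=t+\tau\varepsilon-l(s+\chi\delta).\tag{16}$$

Here $u=\nu F/\mu$ and $l=\nu E/\mu$. With $\theta'=2\theta/(1+\theta^2)$, the coefficients are

$$\tau=\frac{\xi+\theta}{\xi-\theta},\qquad \chi=\frac{\xi+\theta'}{\xi-\theta'},\qquad \nu=\frac{\sqrt{(1+\theta^2)\xi-2\theta}}{\xi-\theta}.\tag{17}$$

At $\xi=1$ we have $\chi=\tau^2$ and $\nu=1$.

Write $[W]=W(X,Y)-W(x,y)$. For scalars, $[x^2]=4s\delta$, $[y^2]=4t\varepsilon$ and $[xy]=2(s\varepsilon+t\delta)$. Both $\delta$ and $s+j\delta$, for $j\ge1$, are positive multiples of $X-\vartheta x$ with $\vartheta\in[0,1]$. They are therefore admissible multipliers in Lemma 4.2, as are $\varepsilon$ and $t+j\varepsilon$.

**Theorem 4.2** Let $B$ have the form (15), and use (14) with $\theta=\sqrt5-2$. Then $\sigma\le\sigma_\theta<\gamma$. Moreover, $\log\sigma_\theta/\log\gamma\to\sqrt5-1$ as $\gamma\to1$.

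*Proof* Take $\xi=1$, so that $\tau=(1+\sqrt5)/2$. First let all quantities in (16) be scalars, and put

$$4W=\sqrt5\,x^2-2\tau(u+l)xy+\sqrt5\,\tau^2y^2,$$

$$\Psi=(s+\sqrt5\,\tau^2\delta)g_1+(t+\sqrt5\,\varepsilon)g_2-[W].$$

Expanding, with $\tau^2=\tau+1$, gives

$$\Psi=\begin{cases}(s-t+\tau^2\delta+\varepsilon)^2+\tau^2(\delta-\varepsilon)^2,&(u,l)=(1,1),\\ (s+\tau^2\delta+\tau\varepsilon)^2+(t-\tau\delta-\varepsilon)^2,&(u,l)=(1,-1).\end{cases}$$

Changing the signs of $Y,y$ covers the other two corners of $[-1,1]^2$. Since $\Psi$ is affine in $(u,l)$, it is nonnegative on the whole square.

For matrices, the Perron vectors of the components of $B$ supply positive vectors $p,p'$ with $Jp'\le\mu p$ and $J^Tp\le\mu p'$. For each $J_{ij}>0$, apply the scalar inequality to $(X_i,x_i)/p_i$ and $(Y_j,y_j)/p'_j$, with $u=F_{ij}/J_{ij}$ and $l=E_{ji}/J_{ij}$. Multiply by $J_{ij}p_ip'_j/\mu$ and add.

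The coupling terms are then those of the matrix form of $\Psi$. The terms in a single component have total weight at most $1$. The missing weight is supplied by the scalar inequality with $u=l=0$ and the other pair of variables equal to zero. Thus the inequality of Lemma 4.2 holds with

$$4W=\sqrt5\,\|x\|_2^2-\frac{2\tau}\mu x^T(F+E^T)y+\sqrt5\,\tau^2\|y\|_2^2.$$

This form is positive definite, since $\|F+E^T\|_2\le2\mu$. The limit follows from $1/\Gamma_\theta'(1)=\sqrt5-1$. □

### 4.4 "Optimal" Parameters in Order Two

**Theorem 4.3** For $n=2$,

$$\min_{R,\Omega}\sigma_B(R,\Omega)=\frac{1-\sqrt{1-\gamma}}{1-(\sqrt2-1)\sqrt{1-\gamma}}.\tag{18}$$

The minimum is attained by the scalar parameters (14) with $\theta=\sqrt2-1$.

*Proof* Here $\theta^2+2\theta=1$, so $1-\Gamma_\theta(s)=(1-s)^2/(1-\theta s)^2$. Hence the right side of (18) is $\sigma_\theta$.

*Upper bound.* If $a_{12}a_{21}=0$, the majorizer formed from $|I-A|$ is triangular, with spectral radius $1-\omega<\sigma_\theta$. Otherwise a positive diagonal scaling gives $|a_{12}|=|a_{21}|\le\sqrt\gamma$. So $l=\pm u$ in (16).

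For $l=-u$, take $\xi=1$ and $4W=(\tau^2-\tau)x^2+(\tau+1)y^2$. At $u=1$,

$$(s+\tau^2\delta)g_1+(t+\varepsilon)g_2-[W]=(s+\tau\delta+\varepsilon)^2+t^2+(\tau-1)(\tau\delta+\varepsilon)^2.$$

As before, nonnegativity extends to $|u|\le1$, and Lemma 4.2 applies.

For $l=u$, take $\xi>1$ close to $1$. By (17), $\nu^2=1-(\xi-1)^2/(\xi-\theta)^2<1$. Hence $4W=x^2-2uxy+y^2$ is positive definite. We have

$$\delta g_1+\varepsilon g_2-[W]=\tau(\delta^2+\varepsilon^2)-u(\chi-1)\delta\varepsilon.$$

This is nonnegative, because $\chi>1$, and $\chi-1\le2\tau$ reduces to $\xi\ge2\theta'-\theta=1$. Apply Lemma 4.2 and let $\xi\downarrow1$.

*Lower bound.* Take any parameters with $\sigma<1$. By Theorem 3.1, $\sigma>0$. Now put $\xi=1/\sigma$, and let $s$ and $p$ be the sum and the product of the two numbers $(1-\omega_i)/\sigma\in[-1,1]$. Then $s^2\ge4p$, and $\Delta:=\xi^2-s\xi+p>0$.

For $a_{12}a_{21}=\pm\gamma$, equation (3) in the variable $\zeta=\lambda/\sigma$ reads

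$$\zeta^2-s\zeta+p\mp(b_1\zeta+b_0)=0,\qquad\text{where }\ b_1\xi+b_0=\gamma\Delta.$$

By Lemma 2.1, both quadratics have their roots in the closed unit disc. Their values at $1$, $-1$ and $0$ then give

$$|b_1+b_0|\le1-s+p,\qquad |b_1-b_0|\le1+s+p,\qquad |b_0|\le1-p.$$

Combining these inequalities in pairs, we obtain

$$\gamma\le\frac1\xi+\Big(\xi-\frac1\xi\Big)\frac p\Delta,\qquad \gamma\le1-\frac{(\xi-1)^2}\Delta,\qquad \gamma\le\frac{\xi(2+s)+1-p}\Delta.$$

We distinguish three cases.

$s\ge2\theta$: Here $\Delta\le(\xi-s/2)^2\le(\xi-\theta)^2$, so the second bound gives $\gamma\le\Gamma_\theta(\sigma)$.

$s<2\theta$ and $p\le\theta^2$: Here $p/\Delta\le\theta^2/(\xi-\theta)^2$, so the first bound gives $\gamma\le\Gamma_\theta(\sigma)$.

$s<2\theta$ and $p>\theta^2$: Now $s^2\ge4p$ forces $s<-2\theta$. The third bound gives

$$\gamma\le\frac{\xi(1+\theta^2)+2\theta}{(\xi+\theta)^2}=\frac1\xi+\Big(\xi-\frac1\xi\Big)\frac{\theta^2}{(\xi+\theta)^2}\le\Gamma_\theta(\sigma).$$

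Since $\Gamma_\theta$ is increasing, $\sigma\ge\sigma_\theta$ in every case. □

## 5 Numerical Example

**Example 5.1** Let $n=2$, so that $\gamma=b_{12}b_{21}$. Table 1 evaluates (4), (14) and (18). Its last column is the asymptotic ratio of Gauss-Seidel sweeps to optimal GAOR sweeps, each method being taken in its worst case.

**Table 1** "Best" and "optimal" factors in order two

| $\gamma$ | lower bound (4) | optimal $\sigma$ | $\alpha$ | $\omega$ | $\log\sigma/\log\gamma$ |
|---|---|---|---|---|---|
| 0.75 | 0.4514 | 0.6306 | 1.805 | 0.739 | 1.6 |
| 0.99 | 0.8676 | 0.9389 | 2.975 | 0.611 | 6.3 |
| 0.9999 | 0.9860 | 0.9941 | 3.366 | 0.588 | 59 |

In every row $(2\alpha-1)\gamma>1$. So the majorizer (2) does not even establish convergence of the optimal method.

## 6 Conclusions

Theorems 3.1 and 4.1 determine the order of the possible improvement on the "best" method of [7] and [8]. As any fixed irreducible pattern is scaled towards singularity, the optimal value of $1-\sigma$ over diagonal $R$ and $\Omega$ has exact order $\sqrt{1-\gamma}$, against $1-\gamma$ for Gauss-Seidel. No knowledge of the signs or of the active constraints is needed. For $R=\alpha\Omega$, Theorem 3.2 shows that such a gain requires $\alpha>1$ and a majorizer that does not converge.

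Two questions remain open. We have not found the best constant in Theorem 3.1: as $\gamma\to1$, the coefficient of $\sqrt{1-\gamma}$ is $\sqrt2$ there and $2-\sqrt2$ in Theorem 4.3. Nor do we know exactly which patterns admit the square root with a scalar $\alpha$.

## References

1. Cottle R. W., Pang J.-S., Stone R. E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
2. Cryer C. W.: The solution of a quadratic programming problem using systematic overrelaxation. SIAM J. Control 9, 385–392 (1971)
3. Kumar B., Sengar A. K. S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)
4. Hadjidimos A.: Accelerated overrelaxation method. Math. Comput. 32, 149–157 (1978)
5. Li Y., Dai P.: Generalized AOR methods for linear complementarity problem. Appl. Math. Comput. 188, 7–18 (2007)
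6. Saberi Najafi H., Edalatpanah S. A.: On the convergence regions of generalized accelerated overrelaxation method for linear complementarity problems. J. Optim. Theory Appl. 156, 859–866 (2013)
7. Hadjidimos A., Tzoumas M.: On the solution of the linear complementarity problem by the generalized accelerated overrelaxation iterative method. J. Optim. Theory Appl. 165, 545–562 (2015)
8. Hadjidimos A., Tzoumas M.: The solution of the linear complementarity problem by the matrix analogue of the accelerated overrelaxation iterative method. Numer. Algor. 73, 665–684 (2016)
9. Cvetković Lj., Hadjidimos A., Kostić V.: On the choice of parameters in MAOR type splitting methods for the linear complementarity problem. Numer. Algor. (2014) (DOI: 10.1007/s11075-014-9824-1)
10. Young D. M.: Iterative Solution of Large Linear Systems. Academic Press, New York (1971)
11. Varga R. S.: Matrix Iterative Analysis. 2nd Edition, Springer, Berlin (2000)
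12. Eiermann M., Li X., Varga R. S.: On hybrid semi-iterative methods. SIAM J. Numer. Anal. 26, 152–168 (1989)
13. Niethammer W., Varga R. S.: The analysis of $k$-step iterative methods for linear systems from summability theory. Numer. Math. 41, 177–206 (1983)
14. Tannenbaum A.: Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. Int. J. Control 32, 1–16 (1980)
15. Vesentini E.: On the subharmonicity of the spectral radius. Boll. Un. Mat. Ital. (4) 1, 427–429 (1968)
16. Kingman J. F. C.: A convexity property of positive matrices. Quart. J. Math. 12, 283–284 (1961)
17. Zames G., Falb P. L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6, 89–108 (1968)
18. Lessard L., Recht B., Packard A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26, 57–95 (2016)
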